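# Spurious components and slow completion of partially observed functional data

Claude

*Autonomous unpublished manuscript*

**Summary.** When curves are observed on random subsets of their domain, the covariance operator is usually estimated from all available pairs of values, and the estimate can have negative eigenvalues. We ask what this part of the spectrum looks like and whether it matters. We assume that the curves have square integrable derivatives and finite fourth moments in the corresponding norm, that values are missing completely at random, that any two times can be observed together, and that the observation periods have a bounded number of end points with a bounded density. Apart from a degenerate case, the $k$th positive and negative eigenvalues are then asymptotic to $\pm\kappa n^{-1/2}k^{-3/2}$ for $n^{1/3}\le k=o(n)$, whatever the true eigenvalues are. For dropout, $\kappa$ is explicit and comes from the Schrödinger operator with white noise potential. For Gaussian curves of Matérn type with eigenvalues of order $k^{-2m}$, $m>3/2$, the most negative eigenvalue has exact order $(\log n/n)^{2m/(4m-3)}$. We also study ridge completion, tuned optimally among the parameters that make the regularised operator positive definite. For the continuation of Matérn curves with integer $m\ge2$, its excess risk has exact order $(\log n/n)^{1/(4m-3)}$, provided that end points occur in the interval used for prediction. Tapering the observation indicators gives nearly $n^{-1/2}$. So does discarding all incomplete curves, when a positive fraction is complete.

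*Keywords:* Covariance operator; Functional data analysis; Incomplete observation; Negative eigenvalue; Random Schrödinger operator; Regularisation; Tapering

## 1. Introduction

In many samples of curves, each curve is recorded on some periods and absent on others. Kraus (2015) built principal component analysis and a completion method for such data on the pairwise covariance estimator, which uses at each pair of times all curves available at both. The estimator converges at the parametric rate in the Hilbert–Schmidt norm. Its asymptotic distribution, and that of its eigenvalues with fixed index, was obtained by Kraus (2019). It is also the starting point of methods for short fragments (Descary and Panaretos, 2019).

Our question comes from a remark in Section 2 of Kraus (2015). The estimator may be indefinite, and the remark reports from experience that this is harmless for functional data, since the negative eigenvalues are small and lie far out in the spectrum. But completion is an inverse problem, and the accuracy of its solution depends on small eigenvalues. How small and how numerous are the negative eigenvalues, and are they harmless?

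We show that the estimator has a spurious spectrum of its own. It is asymptotically symmetric about zero and decays like $n^{-1/2}k^{-3/2}$, however smooth the curves are. Theorem 1 proves this, with a limiting constant, for differentiable curves and continuously distributed end points of the observation periods. For covariances comparable to a Matérn covariance, Theorem 2 gives the exact order of the most negative eigenvalue. Under a further condition on the regularisation error, Theorem 3 shows that this order determines the best rate of ridge completion with a positive definite regularised operator. For Matérn curves the rate deteriorates as the curves become smoother, and including the incomplete curves costs a power of $n$. Theorem 4 shows, for Gaussian data, that smooth tapering removes this loss and needs no complete curves.

The closest spectral result that we know is multivariate. Jurczak and Rohde (2017) consider coordinates that are missing independently of each other, and in the null case they obtain a shifted Marčenko–Pastur law. In their model the effect of missingness on the spectral distribution disappears when the dimension is $o(n)$. For curves missing on intervals, it already dominates at index $n^{1/3}$. In finite-dimensional regression, pairwise deletion can be less efficient than complete case analysis (Haitovsky, 1968; Xu et al., 2022), but the two converge at the same rate.

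For functional completion, Kneip and Liebl (2020) showed that the best linear reconstruction is in general not given by a regression operator, and derived upper bounds for a method based on local linear smoothing. They also noted that the pairwise estimator is not smooth. Kraus and Stefanucci (2020) proved that ridge completion is consistent for the best linear reconstruction. To our knowledge, neither the tail of the spectrum of the pairwise estimator nor matching upper and lower bounds for the resulting completion have been published.

Mathematically, the spurious spectrum is linked to the Schrödinger operator with white noise potential. Its density of states was computed by Frisch and Lloyd (1960) and Halperin (1965), and rigorously by Fukushima and Nakao (1977). Our proofs combine this result with piecewise approximation in the style of Birman and Solomyak (1977) and Wigner's method of moments (see Anderson et al., 2010). Tapering is borrowed from time series analysis, where it reduces spectral leakage (e.g., Dahlhaus, 1988).

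Section 2 states the assumptions. Section 3 describes the spectrum, Section 4 treats completion and Section 5 works out the Matérn case. All proofs are in Appendix A.

## 2. Observation regime and estimators

Let $X_1,\dots,X_n$ be independent identically distributed random functions on $[0,1]$ with mean $\mu$, covariance kernel $\rho$ and covariance operator $\mathscr R$. The eigenvalues of $\mathscr R$ are $\lambda_1\ge\lambda_2\ge\dots\ge0$. The curve $X_i$ is observed without noise on a finite union of intervals $O_i$. The indicator $O_i(t)$ is taken to be right-continuous, and continuous at 1. We write $\partial O_i\subset(0,1)$ for the set of its jumps and call them boundary points.

Put $U_i(s,t)=O_i(s)O_i(t)$ and $0/0=0$. The estimators of Kraus (2015) are $\hat\mu(t)=\sum_iO_i(t)X_i(t)/\sum_iO_i(t)$ and the operator $\hat{\mathscr R}$ with kernel

$$\hat\rho(s,t)=\frac{\sum_iU_i(s,t)X_i(s)X_i(t)}{\sum_iU_i(s,t)}-\frac{\sum_iU_i(s,t)X_i(s)\,\sum_jU_j(s,t)X_j(t)}{\{\sum_iU_i(s,t)\}^2}.\tag{1}$$

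Two assumptions are in force throughout.

**(A1)** The paths are absolutely continuous, and $\zeta_i=1+X_i(0)^2+\|X_i'\|^2$ satisfies $\mathsf E\,\zeta_i^2<\infty$.

**(A2)** The sets $O_i$ are independent, identically distributed and independent of the curves. Each has at most $L$ boundary points, where $L$ is nonrandom. Given their number, these points have a bounded joint density. The function $q(s,t)=\mathsf E\,U_1(s,t)$ is bounded away from zero.

Assumption (A2) covers dropout, late entry and interior gaps, including the simulation design of Kraus (2015). It does not require any curve to be complete.

Let $g(t)$ be the intensity of the boundary points of $O_1$, and $g_2(s,t)$ the intensity of ordered pairs of distinct boundary points. Let $v(s,t)$ be the variance of $\{X_1(s)-\mu(s)\}\{X_1(t)-\mu(t)\}$. The spurious spectrum is governed by the bounded functions

$$\sigma^2(t)=\frac{g(t)v(t,t)}{q(t,t)^2},\qquad\tau^2(s,t)=\frac{g_2(s,t)v(s,t)}{q(s,t)^2}.\tag{2}$$

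For Gaussian curves, $v(t,t)=2\rho(t,t)^2$.

For a compact self-adjoint operator $\mathscr A$, let $\lambda_k^+(\mathscr A)$ be its $k$th largest positive eigenvalue, or zero if there is none, and let $\lambda_k^-(\mathscr A)=\lambda_k^+(-\mathscr A)$. We write $\|\cdot\|$ for the $L^2$-norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Subscripts $O$ and $M$ denote restrictions of functions and kernels, and a scalar added to an operator means that multiple of the identity. The relation $\asymp$ means that the ratio is bounded away from zero and infinity.

## 3. The spectrum of the pairwise estimator

### 3.1. Asymptotics of the spurious eigenvalues

THEOREM 1. *Assume (A1), (A2) and $\int_0^1\sigma^2>0$. There is a constant $\kappa\in(0,\infty)$, depending only on $\sigma$ and $\tau$, such that the following holds whenever $k=k_n\to\infty$ and $k/n\to0$.*

*(a) For both signs, $n^{1/2}k^{3/2}\lambda_k^\pm(\hat{\mathscr R}-\mathscr R)\to\kappa$ in probability.*

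*(b) For both signs, $n^{1/2}k^{3/2}\lambda_k^\pm(\hat{\mathscr R})\to\kappa$ in probability, provided that*

$$n^{1/2}k^{3/2}\lambda_{\lceil\varepsilon k\rceil}\to0\quad\text{for every }\varepsilon>0.\tag{3}$$

*Condition (3) always holds if $k\ge n^{1/3}$.*

*(c) If each curve has at most one boundary point, then*

$$\kappa=\Big\{c_0\int_0^1\sigma(t)^{2/3}dt\Big\}^{3/2},\qquad c_0=\frac{3}{6^{1/6}(2\pi)^{1/2}\Gamma(1/6)}\approx0.1595.\tag{4}$$

The theorem needs no Gaussianity and no condition on the spacing of the eigenvalues. If $\mathscr R$ has finite rank, (3) holds for every $k\to\infty$. The number of negative eigenvalues exceeds any given sequence of order $o(n)$ with probability tending to one. Setting them to zero leaves a positive spurious spectrum of the same size.

The exponent has a simple explanation. A rapidly oscillating test function $f$ hardly sees a smooth curve, but it does see the jump where the curve is cut off. With $F(a)=\int_a^1f$, the form $\langle f,(\hat{\mathscr R}-\mathscr R)f\rangle$ is approximately a sum of centred multiples of $F(a)F(b)$ over boundary points $a,b$ of the same curve. With one boundary point per curve, it resembles $n^{-1/2}\int\sigma F^2dB$ for a Brownian motion $B$. If $f$ has unit norm and mean zero and lives on an interval of length $1/k$, this integral is of order $n^{-1/2}k^{-3/2}$.

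With several boundary points per curve, distant intervals interact at the same order. The proof then gives $\kappa$ through a limit of random matrix spectra, and we have no closed form.

### 3.2. The most negative eigenvalue

To see where the spurious spectrum overtakes the true one, we specify the smoothness of the curves. Extend $f\in L^2([0,1])$ by zero, let $\mathcal Ff$ be its Fourier transform and put $\|f\|_{-m}^2=\int|\mathcal Ff(\omega)|^2(1+\omega^2)^{-m}d\omega$.

**(A3)** $\mathsf E\,\zeta_1^4<\infty$, and for some real $m>3/2$ we have $\langle f,\mathscr Rf\rangle\asymp\|f\|_{-m}^2$ uniformly in $f$.

Thus $\mathscr R$ lies between two multiples of a Matérn covariance operator, although the process need not be stationary. This implies $\lambda_k\asymp k^{-2m}$ (Widom, 1963). Define

$$\alpha_n=(\log n/n)^{2m/(4m-3)}.\tag{5}$$

THEOREM 2. *Assume (A1)–(A3). Let $O$ be a fixed finite union of intervals, possibly $[0,1]$, with $\int_O\sigma^2>0$.*

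*(a) There are constants $0<c<C$ such that $\Pr\{c\alpha_n\le\lambda_1^-(\hat{\mathscr R}_{OO})\le C\alpha_n\}\to1$.*

*(b) If $k=o\{(n/\log n)^{1/(4m-3)}\}$, then $\max_{j\le k}|\lambda_j^+(\hat{\mathscr R})/\lambda_j-1|\to0$ in probability. If $k/n^{1/(4m-3)}\to\infty$ and $k/n\to0$, then $\lambda_k^+(\hat{\mathscr R})/\lambda_k\to\infty$ in probability.*

Since $\alpha_n=o(n^{-1/2})$, part (a) confirms that the negative eigenvalues are small. Part (b) shows that they nevertheless appear early. For $m=2$, relative accuracy of the eigenvalues is lost at about index $n^{1/5}$.

## 4. Functional completion

### 4.1. The exact rate of ridge completion

Let $X_0$ be a new curve, independent of the sample, observed on a fixed finite union of intervals $O$ and missing on $M=[0,1]\setminus O$. Let $\tilde X_M$ be its best linear prediction, that is, the mean square projection of $X_{0M}$ on the closed span of the constants and the observed values. We do not assume that it is given by a bounded operator. The ridge completion of Kraus (2015) is

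$$\hat X_M^{(\alpha)}=\hat\mu_M+\hat{\mathscr A}_\alpha(X_{0O}-\hat\mu_O),\qquad\hat{\mathscr A}_\alpha=\hat{\mathscr R}_{MO}(\hat{\mathscr R}_{OO}+\alpha)^{-1}.$$

Its excess risk $\operatorname{exc}(\alpha)$ is the conditional expectation of $\|\hat X_M^{(\alpha)}-\tilde X_M\|^2$ given the sample. We set it to infinity if the inverse does not exist.

The difficulty of the population problem is measured by the regularisation error

$$\operatorname{reg}(\alpha)=\min_{\mathscr A}\{\mathcal E(\mathscr A)+\alpha\|\mathscr A\|_2^2\},\qquad\mathcal E(\mathscr A)=\mathsf E\|\tilde X_M-\mu_M-\mathscr A(X_{0O}-\mu_O)\|^2.\tag{6}$$

We assume that

$$\operatorname{reg}(\alpha)\asymp\alpha^{\gamma/(2m)}\ \text{ as }\alpha\to0,\quad\text{for some }0<\gamma\le2m-3.\tag{7}$$

Section 5 verifies this with $\gamma=1$ for the continuation of Matérn curves with integer $m\ge2$.

THEOREM 3. *Assume the conditions of Theorem 2 and (7), and put $r_n=(\log n/n)^{\gamma/(4m-3)}$. For every $\delta>0$ there are constants $0<c<C$ such that*

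$$\Pr\Big\{cr_n\le\inf_{\alpha\ge\delta\alpha_n}\operatorname{exc}(\alpha)\le Cr_n\Big\}\to1.$$

*The same conclusion holds for the infimum over all $\alpha$ for which $\hat{\mathscr R}_{OO}+\alpha$ is positive definite.*

Because $r_n\asymp\operatorname{reg}(\alpha_n)$, the best excess risk has the order of the regularisation error at the magnitude of the most negative eigenvalue. The infimum is inside the probability, so the lower bound applies to any data-driven choice of $\alpha$ in the stated range, including generalised cross-validation.

The range contains the sequences with $\alpha n^{1/3}\to\infty$ considered by Kraus (2015). For $\alpha<\lambda_1^-(\hat{\mathscr R}_{OO})$, the empirical ridge criterion is unbounded below and $\hat{\mathscr A}_\alpha$ is only a saddle point. We make no claim about $\alpha=o(\alpha_n)$, or about completion after the negative eigenvalues have been set to zero.

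### 4.2. Tapering the observation indicators

The loss comes from the jumps of the indicators, so we replace them by smooth weights. A *taper* is a non-negative infinitely differentiable function $W_i$ on $[0,1]$, obtained from $O_i$ by a fixed rule, that vanishes outside $O_i$. We require that $W_i$ and each of its derivatives be bounded by a nonrandom constant, and that $\inf_{s,t}\mathsf E\{W_i(s)W_i(t)\}>0$. Let $\check\mu$ and $\check{\mathscr R}$ be the estimators of Section 2 with $W_i(t)$ in place of $O_i(t)$.

Tapers always exist under (A2). Take the indicator of the real points at distance more than $\varepsilon$ from $[0,1]\setminus O_i$, and convolve it with a smooth density supported on $[-\varepsilon,\varepsilon]$. Then $\mathsf E\{W_i(s)W_i(t)\}\ge q(s,t)-C\varepsilon$, so a small fixed $\varepsilon$ suffices. If complete curves have positive probability, the constant $W_i=1\{O_i=[0,1]\}$ is another taper, and it gives complete case analysis.

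THEOREM 4. *Let the curves be Gaussian and assume (A1)–(A3). For any taper the following holds.*

*(a) $\lambda_1^-(\check{\mathscr R})=O_P(n^{-m})$. If $k=o(n^{1/2})$, then $\max_{j\le k}|\lambda_j^+(\check{\mathscr R})/\lambda_j-1|\to0$ in probability.*

*(b) If $\alpha\to0$ and $\alpha n^m\to\infty$, then ridge completion based on $\check\mu$ and $\check{\mathscr R}$ has excess risk $O_P\{\operatorname{reg}(\alpha)+\alpha^{-1/(2m)}n^{-1}\}$.*

The bound in (b) is the familiar one for ridge regression with complete data, in which $\alpha^{-1/(2m)}$ is the effective dimension (Caponnetto and De Vito, 2007). Here it holds with incomplete curves and a taper of fixed width.

## 5. An illustration: Matérn curves

PROPOSITION 1. *Let the curves be stationary and Gaussian with spectral density proportional to $(1+\omega^2)^{-m}$, where $m\ge2$ is an integer. Let $O=[0,t_0]$ with $0<t_0<1$. Then (7) holds with $\gamma=1$.*

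Suppose that (A2) holds and that boundary points fall in $O$ with positive probability. Table 1 collects the consequences. Its last column follows from Theorem 4 on letting $\alpha n^m$ diverge slowly.

**Table 1.** Orders for Matérn curves, where $\ell_n\to\infty$ arbitrarily slowly. The last column is an upper bound; the other orders are exact.

| $m$ | Magnitude of the most negative eigenvalue | Best excess risk in Theorem 3 | Excess risk with a taper |
|---|---|---|---|
| 2 | $(\log n/n)^{4/5}$ | $(\log n/n)^{1/5}$ | $\ell_nn^{-1/2}$ |
| 3 | $(\log n/n)^{2/3}$ | $(\log n/n)^{1/9}$ | $\ell_nn^{-1/2}$ |
| 4 | $(\log n/n)^{8/13}$ | $(\log n/n)^{1/13}$ | $\ell_nn^{-1/2}$ |

The exponents do not depend on the proportion of incomplete curves. Even if 99% of the curves are complete, including the others through (1) changes the rate from the last column to the one before it. These are asymptotic statements, and the constants do depend on that proportion.

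## A. Main proofs

We may take $\mu=0$, because the procedures are equivariant under addition of a fixed function. The letters $c$ and $C$ denote positive constants that may change from line to line. Kernels are identified with their integral operators. Put

$$\Delta=\hat{\mathscr R}-\mathscr R,\qquad Y_i=X_i\otimes X_i-\rho,\qquad\chi_a=1_{[a,1]},\qquad F(a)=\langle f,\chi_a\rangle.$$

### A.1. Reduction to the boundary points

Say that a kernel $w$ is *controlled* by a finite measure $\nu$ on $[0,1]$ if $w=\int\chi_a\otimes\chi_b\,dw(a,b)$ for a signed measure $dw$ such that both marginals of $|dw|$ are at most $\nu$. Since $\chi_a\chi_{a'}=\chi_{a\vee a'}$, the measure of a pointwise product $w_1w_2$ is the image of $dw_1\otimes dw_2$ under the coordinatewise maximum. A maximum equals one of its arguments. Hence $w_1w_2$ is controlled by $\nu_2([0,1])\nu_1+\nu_1([0,1])\nu_2$.

Let $\beta_i$ be the counting measure of $\partial O_i$, and put $\bar\beta=n^{-1}\sum\beta_i$ and $\bar U=n^{-1}\sum U_i$. With $\delta_0$ the unit mass at zero, $U_i$ is controlled by $C(\delta_0+\beta_i)$ and $\bar U$ by $\bar\nu=C(\delta_0+\bar\beta)$. With probability tending to one,

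$$\bar\beta(I)\le C(|I|+n^{-1/2})\ \text{ for all intervals }I,\qquad\inf\bar U\ge\tfrac12\inf q.\tag{8}$$

The first statement follows from Bernstein's inequality on $\lceil n^{1/2}\rceil$ equal intervals. The second follows from Hoeffding's inequality on the corresponding grid, the first statement bounding the variation between grid points. We work on this event and write $\mathsf E'$ for expectation given $O_1,\dots,O_n$.

The kernel $h=1/\bar U$ is controlled by $C\bar\nu$. To see this, extend the step function $\bar U$ by zero to negative arguments, and write $h=\Phi(\bar U)$ with a fixed $\Phi\in C^2([0,1])$ such that $\Phi(0)=0$. The atoms of $dh$ are the rectangular increments of $h$, and the mean value theorem gives

$$|dh|\{(a,b)\}\le C|d\bar U|\{(a,b)\}+C\bar\nu\{a\}\bar\nu\{b\}.$$

Summing over either coordinate proves the claim.

By (A1), $Y_i$ is controlled by $C\zeta_i\{\delta_0+u_i(t)dt\}$ for some $u_i\ge0$ with $\|u_i\|\le1$. Consequently $hY_i$ is controlled by

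$$\nu_i=C\zeta_i\{\delta_0+\bar\beta+u_i(t)dt\},$$

and $H_i=U_ihY_i$ is controlled by $C(\nu_i+\zeta_i\beta_i)$. By (1),

$$\Delta=\Delta_1-\Delta_2,\qquad\Delta_1=\frac1n\sum_iH_i,\qquad\Delta_2=\frac1{n^2}\sum_{i,j}h^2U_iU_j\,(X_i\otimes X_j).\tag{9}$$

Under $\mathsf E'$, the $H_i$ are independent and centred. Two terms of $\Delta_2$ with $i\ne j$ are orthogonal unless they have the same unordered pair of indices. The measure of the $(i,j)$ term has total variation at most $C(\zeta_i\zeta_j)^{1/2}$, and the $n$ diagonal terms can be bounded by the triangle inequality. For any nonrandom orthogonal projection $P$, it follows that

$$\mathsf E'\|P\Delta_lP\|_2^2\le Cn^{-l}\sup_a\|P\chi_a\|^4,\qquad l=1,2.\tag{10}$$

Divide $[0,1]$ into $K$ equal open *cells*, denoted by $I$ and $J$. Let $Q$ be the projection on the functions with integral zero over every cell, a subspace of codimension $K$. The function $Q\chi_a$ is supported on the cell containing $a$, has squared norm at most $1/K$, and vanishes if $a$ is a grid point. Therefore

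$$\|QwQ\|_2^2\le K^{-2}\sum_{I,J}\{|dw|(I\times J)\}^2.\tag{11}$$

Let $s_i(a)=\pm1$ be the jump of $O_i(\cdot)$ at $a\in\partial O_i$, and define

$$\Delta_0=\frac1n\sum_i\sum_{a,b\in\partial O_i}y_i(a,b)\,\chi_a\otimes\chi_b,\qquad y_i(a,b)=\frac{s_i(a)s_i(b)Y_i(a,b)}{q(a,b)}.$$

LEMMA 1. *If $K\le n$, then $\|n^{1/2}K^{3/2}Q(\Delta-\Delta_0)Q\|_2^2=O_P(K^{1/2})$.*

*Proof.* By (10), $\Delta_2$ contributes $O_P(K/n)$. With $s_i(0)=O_i(0)$, we have $U_i=\sum s_i(a)s_i(b)\chi_a\otimes\chi_b$, summed over $a,b\in\{0\}\cup\partial O_i$.

Multiplication of $hY_i$ by $\chi_a\otimes\chi_b$ moves its mass in $[0,a]\times[0,b]$ to an atom of weight $(hY_i)(a,b)$ at $(a,b)$. Every other point keeps at least one of its coordinates. So $dH_i$ is a signed sum of these atoms plus a remainder. The remainder has total variation at most $C\zeta_i$, and by (8) its variation on $I\times J$ is at most

$$C\{\nu_i(I)+\nu_i(J)\}\le C\zeta_iK^{-1/2}.$$

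The remainders are linear in $Y_i$, so they are conditionally independent and centred. By (11), they contribute $O_P(K^{1/2})$.

Atoms with $a=0$ or $b=0$ are annihilated by $Q$. In the others we replace $h(a,b)$ by $1/q(a,b)$. Given $O_i$, the mean square of this change on the event (8) is $O(1/n)$. The resulting terms are again conditionally independent and centred, and they contribute $O_P(K/n)$. ∎

### A.2. A limiting spectral measure

Fix an integer $p\ge1$, and write $\{x\}$ for the fractional part in the expressions $\{Kt\}$, $\{Ka\}$ and $\{Kb\}$. Let $P\le Q$ be the projection on the $Kp$ orthonormal functions $(2K)^{1/2}\cos(\pi j\{Kt\})1_I(t)$, $1\le j\le p$. Put

$$\phi(u)=\big(2^{1/2}\sin(\pi ju)/(\pi j)\big)_{j=1}^p.$$

For $a\in I$, the coordinates of $P\chi_a$ are $-K^{-1/2}\phi(\{Ka\})$ in block $I$ and zero elsewhere. Thus $S=n^{1/2}K^{3/2}P\Delta_0P$ is the block matrix

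$$S=(K/n)^{1/2}\sum_iT_i,\qquad T_i[I,J]=\sum_{a\in\partial O_i\cap I}\ \sum_{b\in\partial O_i\cap J}y_i(a,b)\,\phi(\{Ka\})\phi(\{Kb\})^{\mathsf T}.\tag{12}$$

The $T_i$ are independent, identically distributed and centred, with trace norm at most $C\zeta_i$. Since $\|(Q-P)\chi_a\|^2\le1/(Kp)$, we also have, with $C$ independent of $p$,

$$\mathsf E\|n^{1/2}K^{3/2}Q\Delta_0Q-S\|_2^2\le CK/p.\tag{13}$$

LEMMA 2. *Let $K\to\infty$ and $K/n\to0$. The measure that puts mass $1/K$ at each eigenvalue of $S$ converges weakly in probability to a symmetric measure $\Lambda_p$ depending only on $\sigma$, $\tau$ and $p$. If $\int\sigma^2>0$, then $\Lambda_p$ is not concentrated at zero. If $\tau=0$, then $\Lambda_p$ is the integral over $t$ of the expected eigenvalue counting measure of $\sigma(t)G_p$, where $G_p=\int_0^1\phi\phi^{\mathsf T}dB$ and $B$ is a standard Brownian motion.*

*Proof.* Multiply $y_i$ by $1\{\zeta_i\le(n/K)^{1/4}\}$ and centre it given $O_i$. The change in $S$ has expected squared Hilbert–Schmidt norm $o(K)$, so by the Hoffman–Wielandt inequality it does not affect the limit. After this change, $|y_i|\le C\min\{\zeta_i,(n/K)^{1/4}\}$, and the conditional variance of $y_i(a,b)$ tends uniformly to $v(a,b)/q(a,b)^2$.

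Expand

$$K^{-1}\mathsf E\operatorname{trace}S^r=K^{-1}(K/n)^{r/2}\sum\mathsf E\operatorname{trace}\big(T_{i_1}[I_1,I_2]\cdots T_{i_r}[I_r,I_1]\big).$$

Each term is a closed walk on cells whose steps are labelled by curves. Group the terms by their pattern of coincidences among cells and among curves. When the trace is written in coordinates, the expectation factorises over distinct curves.

A curve used once gives zero. Suppose that a curve is used in $l\ge2$ steps, which together touch $j$ distinct cells. It must have a boundary point in each of these cells, an event of probability $O(K^{-j})$. Including the at most $n$ choices of its label and the factor $(K/n)^{l/2}$, its contribution is

$$O\{K^{1-j}(K/n)^{(l-2)/4}\}.$$

Consider the bipartite graph that joins each curve to the cells it touches. It is connected, so the number $d$ of distinct cells is at most $1+\sum(j-1)$, with equality only for a tree. There are at most $K^d$ choices of the cells. Hence a pattern vanishes in the limit unless the graph is a tree and every curve is used exactly twice. In particular, odd moments tend to zero.

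In a tree, deleting a curve puts the cells it touches into different components, and steps of other curves stay within a component. Each of the two steps of a curve therefore starts where the other ends. The steps are $I\to J$ and $J\to I$, possibly with $I=J$. For $I=J$ and for $I\ne J$, the contribution of the curve is respectively

$$K\int_I\sigma^2(a)\psi(\{Ka\})\,da+o(1),\qquad K\iint_{I\times J}\tau^2(a,b)\psi(\{Ka\},\{Kb\})\,da\,db+o(K^{-1}),$$

uniformly in the cells. Here $\psi$ is a product of four coordinates of $\phi$. Terms that involve a further boundary point are smaller by a factor $O(1/K)$.

The functions $\sigma^2$ and $\tau^2$ are bounded, and their averages over cells and over products of cells converge to them in $L^1$. We may therefore replace them by these averages. The sum for each surviving pattern then converges to a constant, depending only on the pattern and $p$, times the integral over $[0,1]^d$ of a product of factors $\sigma^2$ and $\tau^2$.

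A surviving pattern is determined by the pairing of its steps and by which pairs have $I=J$, since the first step of any other pair enters a new cell. There are thus at most $2^{r/2}(r-1)!!$ such patterns, and the limiting even moments are at most $C_p^r(r-1)!!$. By Carleman's criterion, the expected spectral measure converges to a unique symmetric measure $\Lambda_p$. Its second moment is at least $\int\sigma^2\int|\phi|^4$. If $\tau=0$, only walks that stay in one cell remain, and Wick's formula identifies the $r$th moment as $\int\sigma^r\cdot\mathsf E\operatorname{trace}G_p^r$.

Finally, let $\psi$ be bounded and Lipschitz. Replacing $(X_i,O_i)$ by an independent copy changes $\operatorname{trace}\psi(S)$ by at most a constant times the trace norm of the change in $S$. The Efron–Stein inequality gives $\operatorname{var}\{\operatorname{trace}\psi(S)\}=O(K)$, and convergence in probability follows. ∎

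### A.3. Proof of Theorem 1

Let $N(x,\mathscr A)$ be the number of eigenvalues of $\mathscr A$ greater than $x>0$. We use

$$N(x+y,\mathscr A+\mathscr B)\le N(x,\mathscr A)+N(y,\mathscr B),\qquad N(y,\mathscr B)\le\|\mathscr B\|_2^2/y^2.\tag{14}$$

By the min–max principle, compression to a subspace does not increase $N$, and it lowers $N$ by at most the codimension.

*Part (a).* Allow $k$ to be real, and put

$$x_n=n^{-1/2}k^{-3/2},\qquad\vartheta=\sup_{p\ge1,\,y>0}y^{2/3}\Lambda_p((y,\infty)).$$

Lemma 2 gives $\vartheta>0$. Take $K=\lceil\varepsilon k\rceil$, so that $n^{1/2}K^{3/2}x_n\to\varepsilon^{3/2}$.

For $y>\varepsilon^{3/2}$, compression by $P$, Lemmas 1 and 2 and (14) give

$$N(x_n,\Delta)/k\ge\varepsilon\Lambda_p((y,\infty))-o_P(1).$$

Letting $\varepsilon\uparrow y^{2/3}$ shows that the left side exceeds any number below $\vartheta$ with probability tending to one. On the other hand, (10) gives $N(x_n,\Delta)\le K+\|Q\Delta Q\|_2^2/x_n^2=O_P(k)$. Hence $\vartheta<\infty$.

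For $0<y<\varepsilon^{3/2}$, compression by $Q$ and (13) similarly give

$$N(x_n,\Delta)/k\le\varepsilon+\varepsilon\Lambda_p([y,\infty))+Z_n+o_P(1),$$

where $Z_n\ge0$ and $\limsup\mathsf EZ_n\le C\varepsilon p^{-1}(\varepsilon^{3/2}-y)^{-2}$. Moreover, $\Lambda_p([y,\infty))\le\vartheta y^{-2/3}$ for every $p$. Let $p\to\infty$, then $y\uparrow\varepsilon^{3/2}$, and then $\varepsilon\to0$. We obtain $N(x_n,\Delta)/k\to\vartheta$ in probability.

The same argument applies to $-\Delta$, because $\Lambda_p$ is symmetric. Replacing $k$ by $kz^{-2/3}$ gives $N(zx_n,\pm\Delta)/k\to\vartheta z^{-2/3}$ for every $z>0$. This proves (a) with $\kappa=\vartheta^{3/2}$.

*Part (b).* Condition (3) implies $N(\eta x_n,\mathscr R)=o(k)$ for every $\eta>0$. By (14), the counting functions of $\pm\hat{\mathscr R}$ then have the same limits as those of $\pm\Delta$.

For the last assertion, integration by parts gives $\langle X_1,\cos(\pi l\,\cdot)\rangle=-\langle X_1',\sin(\pi l\,\cdot)\rangle/(\pi l)$. By the optimality of principal components,

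$$j\lambda_{2j}\le\sum_{l>j}\lambda_l\le2\sum_{l\ge j}\mathsf E\langle X_1,\cos(\pi l\,\cdot)\rangle^2=o(j^{-2}).$$

Thus $\lambda_j=o(j^{-3})$, which gives (3) for $k\ge n^{1/3}$.

*Part (c).* Here $\tau=0$. Let $N_\ell$ be the number of negative eigenvalues of the form $\int_0^\ell F'^2-\int_0^\ell F^2dB$ on $H_0^1(0,\ell)$, where $\int F^2dB=-2\int FF'B$. The Frisch–Lloyd formula at energy zero (Fukushima and Nakao, 1977) states that, almost surely,

$$\lim_{\ell\to\infty}N_\ell/\ell=\Big\{(2\pi)^{1/2}\int_0^\infty u^{-1/2}e^{-u^3/6}du\Big\}^{-1}=c_0.$$

Imposing zeros at $\ell,2\ell,\dots,(j-1)\ell$ shows that $N_{j\ell}$ exceeds a sum of $j$ independent copies of $N_\ell$ by an amount between 0 and $j-1$. The law of large numbers then gives $c_0\ell-1\le\mathsf EN_\ell\le c_0\ell$.

The functions $2^{1/2}\sin(\pi ju)/(\pi j)$ form an orthonormal basis of $H_0^1(0,1)$ with norm $\|F'\|$. So, as $p\to\infty$, $N(y,\sigma(t)G_p)$ increases to the number of negative eigenvalues of $y\int_0^1F'^2-\sigma(t)\int_0^1F^2dB$. By Brownian scaling, this number has the law of $N_\ell$ with $\ell=\{\sigma(t)/y\}^{2/3}$. Therefore

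$$c_0\int\sigma^{2/3}-y^{2/3}\le\sup_p\,y^{2/3}\Lambda_p((y,\infty))\le c_0\int\sigma^{2/3}.$$

Taking the supremum over $y$ proves (4). ∎

### A.4. Proof of Theorem 2

Put $K_n=(n/\log n)^{1/(4m-3)}$. Then

$$\alpha_n=K_n^{-2m}=(\log n/n)^{1/2}K_n^{-3/2}.$$

Since $m>3/2$, we have $K_n=o(n^{1/3})$ and $n^{-1}=o(\alpha_n)$. In this subsection $K=\lceil AK_n\rceil$ for a large fixed $A$, and the constants $c,C$ do not depend on $A$.

LEMMA 3. *For every $\eta>0$ there is $C_\eta$ such that, with probability tending to one,*

$$-\mathscr G_\eta\le\Delta_{OO}\le\mathscr G_\eta,\qquad\mathscr G_\eta=\eta\alpha_n+C_\eta\alpha_n^{1-1/m}\mathscr R_{OO}^{1/m}.$$

*Proof.* Define the Hilbert norm $\|f\|_*^2=\|f\|^2+K^2\{F(0)^2+\|F\|^2\}$. On each cell, $\sup_IF^2\le K\int_IF^2+2\int_I|Ff|$. Summing gives $\sum_I\sup_IF^2\le2\|f\|_*^2/K$. By (8),

$$\sup F^2\le2\|f\|_*^2/K,\qquad\int F^2d\bar\beta\le C\|f\|_*^2/K^2.\tag{15}$$

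Let $V$ be the space of step functions on $n^2$ equal intervals, with norm $\|\cdot\|_*$. Let $Z_i$ be the symmetric operator on $V$ that represents the bilinear form of $H_i/n$. The control of $H_i$ and (15) give

$$\|Z_if\|_*\le Cn^{-1}K^{-1/2}\int|F|\,d(\nu_i+\zeta_i\beta_i).$$

Hence $Z_i$ has norm at most $C\zeta_i/(nK)$. By the Cauchy–Schwarz inequality,

$$\sum_i\mathsf E'\|Z_if\|_*^2\le\frac C{nK}\Big\{F(0)^2+\|F\|^2+\int F^2d\bar\beta\Big\}\le\frac C{nK^3}\|f\|_*^2.$$

We use the matrix Bernstein inequality (Tropp, 2012). It states that, for independent centred symmetric $d\times d$ matrices of norm at most $u$ whose second moments sum to a matrix of norm at most $w$, the norm of the sum exceeds $x$ with probability at most $2d\exp\{-x^2/(2w+2ux/3)\}$.

Apply it conditionally to the centred versions of $Z_i1\{\zeta_i\le n^{1/4}\}$, with $d=n^2$, $u=Cn^{-3/4}K^{-1}$ and $w=Cn^{-1}K^{-3}$. Since $\mathsf E\zeta_1^4<\infty$, no term is truncated with probability tending to one, and the total centring correction is $O(n^{-3/4}K^{-1})$. Also $n^{-3/4}K^{-1}\log n=o(\alpha_n)$. Thus $\sum Z_i$ has norm at most $CA^{-3/2}\alpha_n$ with probability tending to one.

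Let $P_V$ be the $L^2$-projection on $V$. Since $\|\chi_a-P_V\chi_a\|\le1/n$, we have $\|P_Vf\|_*\le C\|f\|_*$ and $\|\Delta_1-P_V\Delta_1P_V\|_2=O_P(1/n)$. By (10), $\|\Delta_2\|_2=O_P(1/n)$ as well. So, with probability tending to one,

$$|\langle f,\Delta f\rangle|\le CA^{-3/2}\alpha_n\|f\|_*^2\quad\text{for all }f.\tag{16}$$

Next, $F(0)=\langle f,1\rangle$ and $\langle F,u\rangle=\langle f,\int_0^\cdot u\rangle$. Duality with $H^1$ therefore gives $F(0)^2+\|F\|^2\le C\|f\|_{-1}^2$. Let $\mathscr J$ be the Fourier multiplier $(1+\omega^2)^{-1}$ on $L^2(\mathbb R)$. The operator Jensen inequality for compressions (Hansen, 1980), the operator monotonicity of $x^{1/m}$ and (A3) give

$$\mathscr J_{OO}\le\{(\mathscr J^m)_{OO}\}^{1/m}\le C\mathscr R_{OO}^{1/m}.$$

Insert these bounds in (16), note that $\alpha_nK_n^2=\alpha_n^{1-1/m}$, and choose $A$ with $CA^{-3/2}\le\eta$. ∎

By Young's inequality, $\mathscr G_1\le\varepsilon\mathscr R_{OO}+C'_\varepsilon\alpha_n$ for every $\varepsilon>0$. Taking $\varepsilon=1$ proves the upper bound in (a). With $O=[0,1]$ and $\varepsilon$ arbitrary, the min–max principle gives the first statement in (b). The second statement in (b) follows from Theorem 1(b) and $\lambda_k\asymp k^{-2m}$.

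It remains to prove the lower bound in (a). Choose a smooth $\Psi$ with compact support in $(0,1)$ such that $\Psi'$ has unit norm and vanishing moments of orders $0,\dots,\lceil m\rceil$. For cells $I\subset O$, put $f_I(t)=K^{1/2}\Psi'(\{Kt\})1_I(t)$. These functions are orthonormal and lie in the range of $Q$. By (A3) and scaling of the Fourier transform, $\langle f_I,\mathscr Rf_I\rangle\le CK^{-2m}$. Let

$$\xi_I=n^{1/2}K^{3/2}\langle f_I,\Delta_0f_I\rangle=(K/n)^{1/2}\sum_i\sum_{a,b\in\partial O_i\cap I}y_i(a,b)\Psi(\{Ka\})\Psi(\{Kb\}).$$

The variance of $\xi_I$ is $K\int_I\sigma^2(a)\Psi(\{Ka\})^4da+O(1/K)$. These variances are bounded, and their sum divided by $K$ tends to $\int_O\sigma^2\int\Psi^4>0$. Hence at least $cK$ of them exceed $c$.

The absolute third moments of the $n$ summands of $\xi_I$ add up to $O\{(K/n)^{1/2}\}=O(1/K)$. Put $x=c_1(\log K)^{1/2}$ with $c_1>0$ small. For the cells just selected, the Berry–Esseen theorem gives $\Pr(\xi_I\le-2x)\ge K^{-1/5}$ when $n$ is large.

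Choose a 1-Lipschitz function $\psi$ between the indicators of $(-\infty,-2x]$ and $(-\infty,-x]$. The sum $\sum_I\psi(\xi_I)$ has mean at least $cK^{4/5}$. Its variance is $O(K)$ by the Efron–Stein inequality, since curve $i$ contributes at most $C(K/n)^{1/2}\zeta_i$ to the vector $(\xi_I)$ in $\ell^1$-norm. So, with probability tending to one, $\xi_I\le-x$ for at least $K^{3/4}$ cells.

By Lemma 1, only $O_P(K^{1/2})$ cells have $n^{1/2}K^{3/2}|\langle f_I,(\Delta-\Delta_0)f_I\rangle|>1$. With probability tending to one, some cell therefore satisfies

$$\langle f_I,\hat{\mathscr R}f_I\rangle\le CK^{-2m}-(x-1)n^{-1/2}K^{-3/2}\le(CA^{-2m}-cA^{-3/2})\alpha_n.$$

The last coefficient is negative for large $A$. ∎

### A.5. Proof of Theorem 3

Let $(\theta_j,\varphi_j)$ be the eigenelements of $\mathscr R_{OO}$. Define $\mathscr B\varphi_j=\theta_j^{-1/2}\mathscr R_{MO}\varphi_j$ and $b_j=\|\mathscr B\varphi_j\|^2$. Expansion in the principal scores of $X_{0O}$ gives $\sum b_j=\mathsf E\|\tilde X_M\|^2<\infty$ and

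$$\mathcal E(\mathscr A)=\|\mathscr B-\mathscr A\mathscr R_{OO}^{1/2}\|_2^2,\qquad\operatorname{reg}(\alpha)=\sum_j\frac{\alpha b_j}{\theta_j+\alpha}.$$

The minimum in (6) is attained at $\mathscr A_\alpha=\mathscr R_{MO}(\mathscr R_{OO}+\alpha)^{-1}$. Since $X_0$ is independent of the sample,

$$\operatorname{exc}(\alpha)=\mathcal E(\hat{\mathscr A}_\alpha)+\|\hat\mu_M-\hat{\mathscr A}_\alpha\hat\mu_O\|^2.\tag{17}$$

Let $\mathscr G=\mathscr G_{\delta/12}$. Constants may now depend on $\delta$. We first bound the population solution. By (7), $\|\mathscr A_\alpha\|_2^2\le\operatorname{reg}(\alpha)/\alpha\le C\alpha^{\gamma/(2m)-1}$. Also $\sum_{\theta_j\le x}b_j\le2\operatorname{reg}(x)\le Cx^{\gamma/(2m)}$ for all $x>0$. Summation over dyadic ranges of $\theta_j/\alpha$, which converges because $\gamma+2<2m$, gives

$$\|\mathscr A_\alpha\mathscr R_{OO}^{1/(2m)}\|_2^2\le\sum_jb_j(\theta_j+\alpha)^{1/m-1}\le C\alpha^{(\gamma+2)/(2m)-1}.$$

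Both exponents of $\alpha$ are negative, and $r_n=\alpha_n^{\gamma/(2m)}$. Hence

$$\alpha_n\|\mathscr A_\alpha\|_2^2+\|\mathscr A_\alpha\mathscr G^{1/2}\|_2^2\le Cr_n\quad\text{for all }\alpha\ge\delta\alpha_n.\tag{18}$$

By (10), $\|\Delta\|_2^2=O_P(1/n)$. Since $\gamma\le2m-3$, we have $(n\alpha_n)^{-1}=K_n^{3-2m}/\log n=o(r_n)$. We may thus work on the event where the conclusion of Lemma 3 holds and $\|\Delta\|_2^2\le\alpha_nr_n$. This event does not involve $\alpha$.

The difference $\mathscr D=\hat{\mathscr A}_\alpha-\mathscr A_\alpha$ satisfies

$$\mathscr D(\mathscr R_{OO}+\alpha)=\Delta_{MO}-\mathscr A_\alpha\Delta_{OO}-\mathscr D\Delta_{OO}.$$

Take the Hilbert–Schmidt inner product with $\mathscr D$. By Lemma 3, $\mathscr G^{-1/2}\Delta_{OO}\mathscr G^{-1/2}$ is a contraction. Together with (18) and $\mathscr G\ge\delta\alpha_n/12$, this gives

$$\begin{aligned}\|\mathscr D\mathscr R_{OO}^{1/2}\|_2^2+\alpha\|\mathscr D\|_2^2&\le\|\Delta\|_2\|\mathscr D\|_2+\|\mathscr A_\alpha\mathscr G^{1/2}\|_2\|\mathscr D\mathscr G^{1/2}\|_2+\|\mathscr D\mathscr G^{1/2}\|_2^2\\&\le3\|\mathscr D\mathscr G^{1/2}\|_2^2+Cr_n.\end{aligned}\tag{19}$$

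Young's inequality, used in both directions, provides constants $C_1\ge\delta$ and $C_2$ with

$$3\mathscr G\le\tfrac12(\mathscr R_{OO}+C_1\alpha_n),\qquad3\mathscr G\le\tfrac12\delta\alpha_n+C_2\mathscr R_{OO}.\tag{20}$$

For $\alpha\ge C_1\alpha_n$, the operator $\hat{\mathscr R}_{OO}+\alpha$ is positive definite, and (19) with the first bound in (20) yields

$$\|\mathscr D\mathscr R_{OO}^{1/2}\|_2^2+\alpha\|\mathscr D\|_2^2\le Cr_n.\tag{21}$$

*Upper bound.* Take $\alpha=C_1\alpha_n$. By (21), $\mathcal E(\hat{\mathscr A}_\alpha)\le2\operatorname{reg}(\alpha)+Cr_n\le Cr_n$. We have $\|\hat\mu\|^2=O_P(1/n)$ by (8), and $\|\hat{\mathscr A}_\alpha\|_2^2\le Cr_n/\alpha_n$ by (18) and (21). The second term of (17) is therefore $o_P(r_n)$.

*Lower bound.* Let $\alpha\ge\delta\alpha_n$. We may assume $\mathcal E(\hat{\mathscr A}_\alpha)\le r_n$, as otherwise there is nothing to prove. We claim that $\alpha_n\|\mathscr D\|_2^2\le Cr_n$. For $\alpha\ge C_1\alpha_n$, this follows from (21). For smaller $\alpha$,

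$$\|\mathscr D\mathscr R_{OO}^{1/2}\|_2^2\le2\mathcal E(\hat{\mathscr A}_\alpha)+2\operatorname{reg}(\alpha)\le Cr_n,$$

and the claim follows from (19) with the second bound in (20).

By (18), we conclude that $\alpha_n\|\hat{\mathscr A}_\alpha\|_2^2\le Cr_n$. Now use (6) at the smaller parameter $\varepsilon\alpha_n$:

$$\operatorname{exc}(\alpha)\ge\mathcal E(\hat{\mathscr A}_\alpha)\ge\operatorname{reg}(\varepsilon\alpha_n)-\varepsilon\alpha_n\|\hat{\mathscr A}_\alpha\|_2^2\ge(c\varepsilon^{\gamma/(2m)}-C\varepsilon)r_n.$$

The coefficient is positive for a small fixed $\varepsilon$, and it does not depend on $\alpha$.

Finally, by Theorem 2(a) there is $\delta>0$ such that, with probability tending to one, positive definiteness of $\hat{\mathscr R}_{OO}+\alpha$ forces $\alpha\ge\delta\alpha_n$. The parameter used in the upper bound gives a positive definite operator. This proves the last assertion. ∎

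### A.6. Proof of Theorem 4

By equicontinuity and the law of large numbers, $n^{-1}\sum W_i\otimes W_i$ is bounded below by a positive constant with probability tending to one. We work on this event. The pointwise reciprocal, again denoted by $h$, then has derivatives of every order bounded by nonrandom constants.

Write $|u|_m$ for the norm of $C^{\lceil m\rceil}([0,1])$. Smooth periodic extension and Fourier expansion represent each of $h$ and $h^2$ as $\sum_lu_l\otimes w_l$ with $\sum_l|u_l|_m|w_l|_m\le C$.

Multiplication by $u$ has norm at most $C|u|_m$ with respect to $\|\cdot\|_{-m}$. By (A3), the covariance operator of $uX_i$ is thus at most $C|u|_m^2\mathscr R$. For a nonrandom bounded operator $\mathscr L$, put $t(\mathscr L)=\operatorname{trace}(\mathscr L\mathscr R\mathscr L^*)$. Gaussianity gives

$$\{\mathsf E\|\mathscr L(uX_i)\|^4\}^{1/2}\le C|u|_m^2\,t(\mathscr L).$$

The error $\check\Delta=\check{\mathscr R}-\mathscr R$ has the decomposition (9) with $U_i=W_i\otimes W_i$. By Minkowski's inequality and the expansions of $h$ and $h^2$, each summand $w$ in (9) satisfies $\mathsf E'\|\mathscr L_1w\mathscr L_2^*\|_2^2\le Ct(\mathscr L_1)t(\mathscr L_2)$. The orthogonality used for (10), and the same argument for the mean, now give

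$$\mathsf E'\|\mathscr L_1\check\Delta\mathscr L_2^*\|_2^2\le Cn^{-1}t(\mathscr L_1)t(\mathscr L_2),\qquad\mathsf E'\|\mathscr L_1\check\mu\|^2\le Cn^{-1}t(\mathscr L_1).\tag{22}$$

*Part (a).* Take $\mathscr L_1=\mathscr L_2=(\mathscr R+\alpha)^{-1/2}$. Then $t(\mathscr L_1)=\sum_j\lambda_j/(\lambda_j+\alpha)\le C\alpha^{-1/(2m)}$, so

$$\pm\check\Delta\le\varepsilon_n(\mathscr R+\alpha),\qquad\mathsf E'\varepsilon_n^2\le C\alpha^{-1/m}/n.\tag{23}$$

For $\alpha=An^{-m}$ with $A$ large, $\varepsilon_n\le1$ with probability close to one, and then $\check{\mathscr R}\ge-\alpha$. For $\alpha=\lambda_k$ with $k=o(n^{1/2})$, we have $\varepsilon_n=o_P(1)$. The min–max principle then bounds the relative errors of the first $k$ eigenvalues by $2\varepsilon_n$.

*Part (b).* Let $\mathscr L_1f=f_M-\mathscr A_\alpha f_O$ and $\mathscr L_2f=(\mathscr R_{OO}+\alpha)^{-1/2}f_O$. Comparing $\mathscr A_\alpha$ with the zero operator in (6) gives $t(\mathscr L_1)\le\operatorname{trace}\mathscr R$. Since $\theta_j\le\lambda_j$, we have $t(\mathscr L_2)\le C\alpha^{-1/(2m)}$.

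Let $\mathscr D$ be the tapered ridge operator minus $\mathscr A_\alpha$. It satisfies

$$\mathscr D(\mathscr R_{OO}+\alpha)^{1/2}(1+\mathscr L_2\check\Delta\mathscr L_2^*)=\mathscr L_1\check\Delta\mathscr L_2^*.$$

Because $\alpha n^m\to\infty$, (22) gives $\|\mathscr L_2\check\Delta\mathscr L_2^*\|_2=o_P(1)$. A second use of (22) gives $\|\mathscr D(\mathscr R_{OO}+\alpha)^{1/2}\|_2^2=O_P(\alpha^{-1/(2m)}/n)$. Together with $\mathcal E(\mathscr A_\alpha)\le\operatorname{reg}(\alpha)$, this bounds the first term in the analogue of (17). The square root of the second term is at most

$$\|\mathscr L_1\check\mu\|+\|\mathscr D(\mathscr R_{OO}+\alpha)^{1/2}\|_2\|\mathscr L_2\check\mu\|,$$

which is $O_P\{(\alpha^{-1/(2m)}/n)^{1/2}\}$ by (22). ∎

### A.7. Proof of Proposition 1

The process solves $(d/dt+1)^mX=$ white noise, and $(X,X',\dots,X^{(m-1)})$ is Markov. For $t>t_0$, therefore,

$$\tilde X(t)=l_t(X),\qquad l_t(f)=\sum_{j<m}a_j(t)f^{(j)}(t_0),$$

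where the $a_j$ are bounded and $a_{m-1}(t)=(t-t_0)^{m-1}e^{-(t-t_0)}/(m-1)!$.

The reproducing kernel Hilbert space of $X_O$ is $H^m(O)$, with an equivalent norm $\|\cdot\|_{\mathcal H}$. In the notation of Section A.5, $(\mathscr R_{MO}\varphi_j)(t)=\theta_jl_t(\varphi_j)$. It follows that

$$\operatorname{reg}(\alpha)=\int_M\sum_j\frac{l_t(\varphi_j)^2}{\theta_j^{-1}+\alpha^{-1}}\,dt=\int_M\sup_{f\ne0}\frac{l_t(f)^2}{\|f\|_{\mathcal H}^2+\alpha^{-1}\|f\|^2}\,dt.$$

Put $\alpha=K^{-2m}$ with $K$ large. Sobolev's inequality, rescaled to $[t_0-1/K,t_0]$, gives

$$|f^{(j)}(t_0)|^2\le CK^{2j+1-2m}\big(\|f^{(m)}\|^2+K^{2m}\|f\|^2\big),\qquad j<m.$$

Hence $\operatorname{reg}(\alpha)\le C/K$.

For the reverse bound, take $f(s)=\psi(K(s-t_0))$, where $\psi$ is smooth and compactly supported and equals $u^{m-1}$ near zero. The numerator is at least $c\,a_{m-1}(t)^2K^{2m-2}$, and the denominator is at most $CK^{2m-1}$. Thus $\operatorname{reg}(\alpha)\asymp1/K=\alpha^{1/(2m)}$. ∎
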